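\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\dn}{{\downarrow}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\problem}[3]{\par\medskip\noindent{\bf #1}:\\
\hspace*{1.5em}\textsc{Instance}: #2\\
\hspace*{1.5em}\textsc{Question}: #3\par\medskip}

\begin{document}

\title[Acyclic Hamiltonian Partition at fixed width]{Acyclic Hamiltonian Partition into few paths takes time $n^{w-3\pm o(1)}$ at fixed width $w\ge5$, under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A formal proof is easier to follow when most of its steps refer to the step just before them. If every dependency between steps is a reference, finding the best order is P\k{a}k's NP-complete problem Acyclic Hamiltonian Partition, a form of the jump number problem. It asks to split an $n$-vertex DAG into at most $K$ paths that can be written one after another. We study it on DAGs of fixed width $w\ge5$. Assuming the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $O(n^{w-3-\varepsilon})$, even if $K\le\log^2n$ and all in-degrees and out-degrees are at most two. We also solve it in time $O(K^4n^{w-3}\log^{w-2}n)$, so the exponent $w-3$ is optimal for $K=n^{o(1)}$ under SETH. With unbounded width, the same construction excludes a polynomial kernel in $K$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
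\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

The dependencies in a formal proof rarely determine the order of its steps. An author can use this freedom to put a premise immediately before a step that needs it. The script then falls into linear runs, and the reader has to pick up a new line of thought only where a run ends.

P\k{a}k \cite{Pak} expressed the minimization of the number of runs as a graph problem, Acyclic Hamiltonian Partition (AHP). He proved it NP-complete for digraphs with in-degree and out-degree at most two. His paper closes by comparing AHP with the problem of partitioning a directed acyclic graph (DAG) into few disjoint paths, which is solvable in polynomial time. AHP adds one requirement, that the paths can be written consecutively.

This comparison suggests a way around NP-completeness. A long proof may consist of only a few threads of argument that cite each other, and these threads can be found efficiently. We ask how much the additional requirement costs when there are $w$ threads. We also ask whether a long proof with few runs can be reduced to a small equivalent instance before a general solver is applied.

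\subsection{Related works}

The reordering of proof steps is still being studied, recently for Metamath by Lindsay, Kaliszyk and Rizkallah \cite{LKR}. The closest results, however, come from order theory. The optimum of AHP is one more than the \emph{jump number} of the reachability order, that is, the least number of consecutive incomparable pairs in a linear extension. Pulleyblank proved this number NP-hard to compute (see \cite{BH}). For exponential-time algorithms see \cite{KT} and its references.

Two algorithms are the starting point of this paper. Colbourn and Pulleyblank \cite{CP} computed the jump number in polynomial time for each fixed width $w$ by dynamic programming. A table indexed by all order ideals can have about $n^w$ entries. McCartin \cite{McC} gave a fixed-parameter algorithm in the number of jumps. We know of no published determination of the optimal exponent at fixed width, and of no published kernel lower bound.

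Our proofs use several known ideas. Counter machines were used for parameterized lower bounds by Bodlaender, Groenland, Nederlof and Swennenhuis \cite{BGNS}, and Bodlaender and Mallem \cite{BM} represent counters by paths in their work on directed bandwidth. Detecting losses through a conserved sum is a standard device for lossy counter machines \cite{Sch}. The passage from satisfiability to covering follows P\u{a}tra\c{s}cu and Williams \cite{PW}. The four-vertex square that separates two paths comes from P\k{a}k's grid gadget \cite[Section~5.1]{Pak}. Kundu et al.\ \cite{Kun} recently excluded polynomial kernels for Directed Feedback Vertex Set, starting from the same version of Set Cover as we do. Finally, extending each chain greedily is a classical method for the jump number \cite{CH,Sys}.

\medskip

In this paper we show that a DAG with $R+2$ threads can simulate a nondeterministic program with $R$ monotone registers. One register is spent on detecting losses, so $w$ threads can hold $w-3$ independent guesses. Under SETH this excludes time $O(n^{w-3-\varepsilon})$ for fixed $w\ge5$. We then give an algorithm that attains the exponent $w-3$, apart from a factor polynomial in the number $K$ of paths. The two bounds match for $K=n^{o(1)}$. For unrestricted $K$ they leave the exponent between $w-3$ and $w-1$.

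Section~\ref{graphs} fixes the graph model, and Section~\ref{programs} introduces monotone programs. In Section~\ref{lower} we simulate these programs by AHP and derive the lower bounds on running time and kernel size. Section~\ref{upper} contains the algorithm. Section~\ref{other} transfers the lower bounds to two further legibility criteria, and Section~\ref{end} lists what remains open.

\section{Graph representation of proofs}\label{graphs}

Following \cite{Pak}, a proof is represented by a DAG $G=\langle V,E\rangle$ with a set $E_1\subseteq E$ of \emph{reference arcs}. Vertices are steps, a reference arc leads from a premise to its use, and the other arcs only constrain the order. Put $n=|V|$. A topological sorting splits $V$ into maximal \emph{runs} of consecutive vertices joined by reference arcs. The first method of improving legibility (1st MIL) asks for a sorting with at most $K$ runs. For $E_1=E$ it is the following problem \cite[Section~4]{Pak}.

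\problem{Acyclic Hamiltonian Partition (AHP)}{A DAG $G=\langle V,E\rangle$ and a positive integer $K\le n$.}{Can $V$ be partitioned into at most $K$ directed paths, ordered so that no arc leads from a later path to an earlier one?}

We call such a sequence of paths an \emph{ordered partition} and its members \emph{parts}. Write $u\le v$ if $v$ is reachable from $u$, and put $\dn v=\{u:u\le v\}$. A \emph{chain} is a set of pairwise comparable vertices, possibly empty. An \emph{ideal} is a set that contains $\dn v$ whenever it contains $v$. The \emph{width} of $G$ is the largest number of pairwise incomparable vertices. A DAG covered by $w$ paths has width at most $w$.

\begin{lem}\label{convex}
If $u\le v\le u'$ and $u,u'$ lie in one part of an ordered partition, then $v$ lies in that part. An ordered partition with at most $K$ parts exists if and only if there are ideals $\emptyset=I^0\subseteq\dots\subseteq I^K=V$ whose successive differences are chains.
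\end{lem}
\begin{proof}
The position of the part never decreases along a path. This gives the first claim and shows that unions of initial parts are ideals. Conversely, a difference of two ideals contains every vertex lying between two of its elements. If it is a chain, then nothing lies between its consecutive elements, so they are joined by arcs.
\end{proof}

We use SETH \cite{IP} in the form given by the sparsification lemma \cite{IPZ}: for every $\delta>0$ there is a constant $C$ such that satisfiability of CNF formulas with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $O(2^{(1-\delta)\nu})$.

\section{Formulation of monotone programs}\label{programs}

Consider $R$ registers with values in $\{0,\dots,D\}$. A map $f$ of this set to itself is \emph{admissible} if it is nondecreasing and $f(D)=D$. An \emph{instruction} consists of two different registers $y,z$ and admissible maps $f^-\le f^+$ and $g^-\le g^+$. It is executed by choosing one of two options:
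\begin{equation}\label{instr}
(y,z):=(f^-(y),\,g^+(z))\qquad\text{or}\qquad (y,z):=(f^+(y),\,g^-(z)).
\end{equation}
An assignment $y:=f(y)$ is the special case $f^-=f^+=f$, $g^-=g^+=\mathrm{id}$.

A \emph{monotone program} is a finite sequence of instructions in which every register occurs. An execution starts with all registers equal to $0$. It is \emph{accepting} if it ends with all registers equal to $D$. We encode the following problem by such programs.

\problem{Colourful Set Cover (CSC)}{Sets $F_{i,a}\subseteq\{1,\dots,d\}$ for $1\le i\le k$ and $0\le a<N$, where $k,d\ge1$ and $N=2^b$.}{Are there $a_1,\dots,a_k$ with $F_{1,a_1}\cup\dots\cup F_{k,a_k}=\{1,\dots,d\}$?}

A monotone map cannot reject a value while accepting a smaller one. Our tests therefore lower an unsuitable value, and the loss is detected at the end.

\begin{lem}\label{compile}
For every instance of CSC there is a monotone program with $k+1$ registers, $D=O(k^2N)$ and $O(k(d+b))$ instructions that has an accepting execution if and only if the instance is positive.
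\end{lem}
\begin{proof}
Put $M=k(kN+1)$ and $D=M+2$, and rename the values as
\[
\bot<0<1<\dots<M<\top .
\]
Executions now start at $\bot$ and must end at $\top$. A nondecreasing function $\varphi:\{0,\dots,M\}\to\mathbb Z$ stands for the admissible map that fixes $\bot$ and $\top$, sends $a$ to $\bot$ if $\varphi(a)<0$, and otherwise sends $a$ to $\min(\varphi(a),M)$.

Let $\rho_{i,u}(a)$ be the largest $a'\le\min(a,N-1)$ with $u\in F_{i,a'}$, or $-1$ if there is none. This function is nondecreasing and $\rho_{i,u}(a)\le a$. The program has registers $x_0,\dots,x_k$ and five phases.
\begin{enumerate}
\item Send every value other than $\top$ to $kN$ in $x_0$, and to $0$ in $x_1,\dots,x_k$.
\item For $1\le i\le k$ and $0\le j<b$, either do $(x_0,x_i):=(x_0-2^j,x_i+2^j)$ or do nothing.
\item For each $u\in\{1,\dots,d\}$ perform the following \emph{round}. First do $x_0:=kx_0+k-1$. Next, for $i=1,\dots,k$, do either $x_i:=\rho_{i,u}(x_i)$ or $x_0:=x_0-1$. Finally do $x_0:=\lfloor x_0/k\rfloor$.
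\item For $1\le i\le k$ and $0\le j<b$, either do $(x_i,x_0):=(x_i-2^j,x_0+2^j)$ or do nothing.
\item In $x_0$ send the values $\ge kN$ to $\top$. In $x_1,\dots,x_k$ send the values $\ge0$ to $\top$. Send all other values to $\bot$.
\end{enumerate}
Every choice here has the form \eqref{instr}.

Suppose that $a_1,\dots,a_k$ give a cover. In phase~2 transfer $a_i$ to $x_i$. In the round for $u$, apply $\rho_{i,u}$ for one index $i$ with $u\in F_{i,a_i}$, and decrement $x_0$ for the other $k-1$ indices. The round then restores all values. In phase~4 transfer everything back. All intermediate values lie in $\{0,\dots,M\}$, and the execution accepts.

Conversely, take an accepting execution. During phases 2--4 the value $\top$ cannot arise. The value $\bot$ does not arise either, since it would persist. The sum $x_0+\dots+x_k$ equals $kN$ after phase~1 and is at least $kN$ after phase~4. No instruction of phases 2 and~4 increases it, and no complete round increases any register. Hence every round leaves every register unchanged.

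Let $a_i<N$ be the value of $x_i$ after phase~2. If the round for $u$ decremented $x_0$ all $k$ times, it would lower $x_0$. So it applies some $\rho_{i,u}$, and $\rho_{i,u}(a_i)=a_i$. This means that $u\in F_{i,a_i}$.
\end{proof}

\section{The lower bounds for the AHP problem}\label{lower}

Fix a monotone program $P$ with $R$ registers and $\ell$ instructions. We construct a DAG $G(P)$ that has an ordered partition with $6\ell$ parts exactly when $P$ has an accepting execution. The value of a register is the place where a long path is cut. The option chosen in \eqref{instr} is the relative order of two parts.

\subsection{The gadgets}

A \emph{store} is a directed path made of $D$ \emph{cells}, numbered $1,\dots,D$. Each cell has three vertices, the second of which is its \emph{middle}.

A \emph{link} from a store $S$ to a store $S'$ with an admissible map $f$ consists of the following arcs. For each $a<D$ with $f(a)<f(a+1)$ there is one arc from cell $a+1$ of $S$ to cell $f(a)+1$ of $S'$. It leaves the second or third vertex of its cell, and it enters the first or second vertex of the other cell. Different arcs of one link use different cells at both ends. Each store will have at most two outgoing and two incoming links, and we let two links of the same direction use different vertices.

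A \emph{pivot} is a directed path with nine vertices: four \emph{entries}, a \emph{centre} and four \emph{exits}, in this order. A \emph{tie} from a pivot $p$ to a pivot $p'$ consists of two arcs $\langle b_1,a_1\rangle$ and $\langle b_2,a_2\rangle$, where $b_1<b_2$ are exits of $p$ and $a_1<a_2$ are entries of $p'$. Each pivot will have at most two outgoing and two incoming ties, and we let different ties use different vertices.

\subsection{The DAG $G(P)$}

The graph is covered by $R+2$ disjoint paths, called \emph{threads}. At first each thread is a single store of \emph{level} $0$. Two threads are \emph{auxiliary}. The other $R$ stores are the \emph{current} stores of the registers.

To \emph{extend} a thread at level $\lambda$ is to append to it a new pivot followed by a new store, both of level $\lambda$. The pivot \emph{closes} the store before it and \emph{opens} the store after it.

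We process the instructions in order. Let the $m$th one be \eqref{instr}, and let $Y,Z$ be the current stores of $y,z$. We make six extensions.
\[
\begin{array}{c|l|c|l}
\text{level}&\text{thread}&\text{new store}&\text{links into the new store}\\ \hline
5m-4&\text{first auxiliary}&Y'&\text{from $Y$ with $\mathrm{id}$}\\
5m-3&\text{second auxiliary}&Z'&\text{from $Z$ with $\mathrm{id}$}\\
5m-2&\text{thread of $Z$, by pivot $p_m$}&Y''&\text{from $Y'$ with $f^+$, from $Y$ with $f^-$}\\
5m-2&\text{thread of $Y$, by pivot $q_m$}&Z''&\text{from $Z'$ with $g^+$, from $Z$ with $g^-$}\\
5m-1&\text{first auxiliary}&\text{unnamed}&\text{none}\\
5m&\text{second auxiliary}&\text{unnamed}&\text{none}
\end{array}
\]
The stores $Y'',Z''$ become the current stores of $y,z$, so these two registers exchange threads. At the end we add a tie from every pivot to every pivot of the next level. Pivots of consecutive levels always lie on different threads.

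The resulting graph $G(P)$ has $K=6\ell$ pivots and $9K+3D(K+R+2)$ vertices. All in-degrees and out-degrees are at most two. The construction has two further properties.
\begin{enumerate}
\item[(A)] Every arc increases the level, except for the thread arcs inside a store, inside a pivot, or from a pivot to the store it opens. In particular $G(P)$ is acyclic.
\item[(B)] If there is a link from $S$ to $S'$, then $S$ has a closing pivot. The closing pivot of $S'$, if it exists, has a strictly higher level.
\end{enumerate}

\begin{lem}\label{complete}
If $P$ has an accepting execution, then $G(P)$ has an ordered partition into $K$ subpaths of threads.
\end{lem}
\begin{proof}
We assign a value to each store. Stores of level $0$ get $0$, and unnamed stores get $D$. For each instruction, $Y',Z'$ get the values of $y,z$ before it, and $Y'',Z''$ get their values after it. Since the execution accepts, the last store of every thread has value $D$.

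Cut each store $S$ after its first $\val(S)$ cells. Give these cells to the opening pivot and the remaining cells to the closing pivot. This splits the threads into $K$ paths, one for each pivot. Order them by the levels of their pivots. Put $p_m$ before $q_m$ if the $m$th instruction takes its first option, and after $q_m$ otherwise.

Thread arcs and ties respect this order. Consider an arc of a link from $S$ to $S'$ with map $f$, leading from cell $a+1$ to cell $f(a)+1$. By (A) and (B), it can point backwards only if its tail is given to the pivot closing $S$ and its head to the pivot opening $S'$. In that case $a\ge\val(S)$ and
\[
\val(S')>f(a)\ge f(\val(S)).
\]
Under the first option, this inequality is possible only for the link from $Z$ to $Z''$. The arc then leads from the part of $p_m$ to the part of $q_m$, which comes later. The second option is symmetric.
\end{proof}

\subsection{An execution determined by an ordered partition}

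An arbitrary partition might use links and ties inside its parts. We first show that this is impossible when there are only $K$ parts.

\begin{lem}\label{rigid}
In an ordered partition of $G(P)$ with at most $K$ parts, every part contains exactly one centre. Every vertex of a store $S$ shares its part with the centre of the pivot that opens $S$ or of the pivot that closes $S$.
\end{lem}
\begin{proof}
The ties make centres of different levels comparable in the order of their levels. Two centres of the same level are incomparable by (A), so they lie in different parts.

Consider a tie $\langle b_1,a_1\rangle,\langle b_2,a_2\rangle$ from $p$ to $p'$. Both $b_2$ and $a_1$ lie between the two centres. We claim that they are incomparable. Property (A) excludes $a_1\le b_2$. A path from $b_2$ to $a_1$ would increase the level exactly once. Since $p$ and $p'$ lie on different threads, it would do so along this tie. But the first arc of the tie starts before $b_2$, and the second ends after $a_1$. This proves the claim.

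By Lemma~\ref{convex}, centres of consecutive levels lie in different parts, and then so do centres of any two different levels. As there are $K$ centres, the first assertion follows.

Let $v\in S$, and let $c$ be the centre in its part. Suppose that $c<v$. By (A), either $c$ belongs to the pivot opening $S$ or its level is below that of $S$. In the latter case the centre of the opening pivot lies between $c$ and $v$, so the part has two centres, a contradiction.

Suppose now that $v<c$. A path from $v$ to $c$ runs along stores and links until it first enters a pivot, and then it must pass through the centre of that pivot. By (B), this pivot either closes $S$ or has a higher level than the pivot closing $S$. In both cases the centre $c'$ of the pivot closing $S$ satisfies $v<c'\le c$. Hence $c'=c$.
\end{proof}

\begin{lem}\label{sound}
If $G(P)$ has an ordered partition with at most $K$ parts, then $P$ has an accepting execution.
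\end{lem}
\begin{proof}
Order the pivots according to the parts that contain their centres. Call a cell of $S$ \emph{early} if its middle shares its part with the centre of the opening pivot. The early cells form an initial segment of $S$. Let $\val(S)$ be their number. By Lemma~\ref{rigid}, the first store of each thread has value $0$ and the last has value $D$.

Take a link from $S$ to $S'$ with map $f$, and assume that the pivot opening $S'$ precedes the pivot closing $S$. We claim that
\begin{equation}\label{linkineq}
\val(S')\le f(\val(S)).
\end{equation}
This is clear if the right side is $D$. Otherwise let $a$ be the largest value with $f(a)=f(\val(S))$. Then $a<D$ because $f(D)=D$, so the link has an arc from cell $a+1$ of $S$ to cell $f(a)+1$ of $S'$. Cell $a+1$ is not early, so its middle lies in the part of the pivot closing $S$. The middle of cell $f(a)+1$ is reachable from it and cannot lie in an earlier part. Thus that cell is not early, which proves \eqref{linkineq}.

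Now consider the $m$th instruction. Comparing levels shows that \eqref{linkineq} applies to the four links $Y\to Y'\to Y''$ and $Z\to Z'\to Z''$. If $p_m$ precedes $q_m$, it also applies to $Y\to Y''$, and we get
\[
\val(Y'')\le f^-(\val(Y)),\qquad \val(Z'')\le g^+(\val(Z)).
\]
Otherwise it applies to $Z\to Z''$, and we get
\[
\val(Y'')\le f^+(\val(Y)),\qquad \val(Z'')\le g^-(\val(Z)).
\]
Execute $P$, taking the first option in the former case and the second in the latter. By monotonicity and induction, each register is always at least the value of its current store. So all registers end at $D$.
\end{proof}

Lemmas~\ref{compile}, \ref{complete} and~\ref{sound} together give the reduction.

\begin{thm}\label{reduction}
Every instance of CSC can be transformed into an equivalent instance $(G,K)$ of AHP with
\[
K=O(k(d+\log N))\qquad\text{and}\qquad N\le n=O(k^2NK).
\]
The DAG $G$ is covered by $k+3$ disjoint paths and has in-degree and out-degree at most two. The transformation takes time linear in $n$, up to logarithmic factors.
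\end{thm}

\begin{thm}\label{seth}
Assume SETH, and fix $w\ge5$ and $\varepsilon>0$. Then AHP cannot be solved in time $O(n^{w-3-\varepsilon})$ on DAGs of width at most $w$. This holds even if $K\le\log^2n$, all in-degrees and out-degrees are at most two, and a cover by $w$ disjoint paths is given.
\end{thm}
\begin{proof}
We may assume that $\varepsilon<1$. Put $k=w-3\ge2$. Take a CNF formula with $\nu$ variables and $d\le C\nu$ clauses. After adding fewer than $k$ unused variables, split the variables into $k$ groups of size $b=\lceil\nu/k\rceil$. Let $F_{i,a}$ be the set of clauses satisfied by the $a$th assignment to the $i$th group. This instance of CSC is positive exactly when the formula is satisfiable.

Theorem~\ref{reduction} gives $K=O(\nu)$ and $2^{\nu/k}\le n=O(\nu2^{\nu/k})$. Hence $K\le\log^2n$ for large $\nu$. An algorithm with running time $O(n^{k-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$ for every $C$, contrary to SETH.
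\end{proof}

A \emph{polynomial compression} maps each instance, in polynomial time, to an equivalent instance of some fixed problem whose size is polynomial in the parameter. A polynomial kernel is a special case.

\begin{thm}\label{kernel}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, AHP with parameter $K$ has no polynomial compression, even on DAGs with in-degree and out-degree at most two.
\end{thm}
\begin{proof}
Set Cover, parameterized by the size $d$ of the universe, has no polynomial compression unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (\cite{DLS}, see also \cite[Theorem~19.7]{FLSZ}). We may assume that its sets are distinct and that the budget $k$ is at most $d$. Pad the family with empty sets to the next power of two, $N\le2^d$, and take $k$ copies of it. This is an equivalent instance of CSC. Theorem~\ref{reduction} transforms it in polynomial time into an instance of AHP with $K=O(d^2)$.
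\end{proof}

\section{An algorithm with the same exponent}\label{upper}

Fix $w\ge4$, and let $G$ have width at most $w$. Constants in this section may depend on $w$. By Dilworth's theorem, $V$ is partitioned into chains $C_1,\dots,C_w$. An ideal $I$ is determined by its coordinates $I_c=|I\cap C_c|$, and inclusion of ideals is the coordinatewise order.

We repeatedly use the fact that pairwise incomparable vectors in $\{0,\dots,n\}^{w-2}$ number at most $(n+1)^{w-3}$. Indeed, no two of them agree on the first $w-3$ coordinates.

\subsection{Greedy moves}

For $c\ne j$, let $\gamma_{cj}(\xi)$ be the number of $t\in C_c$ with $|\dn t\cap C_j|\le\xi$. This function is nondecreasing, and every ideal satisfies $I_c\le\gamma_{cj}(I_j)$. If equality holds, we say that $c$ is \emph{blocked by $j$} in $I$.

Let $\nx_c(I)$ be the least element of $C_c\setminus I$, if there is one. Then $c$ is blocked by $j$ exactly when $C_c\subseteq I$ or $\nx_c(I)>\nx_j(I)$. Consequently, $c$ is blocked by no index exactly when $\nx_c(I)$ exists and is minimal in $V\setminus I$. An ideal is \emph{tight} if at least two indices are blocked in it. In particular $V$ is tight.

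The \emph{move} $M_c$ sends $I$ to $I\cup\dn t$, where $t$ is the highest element of $C_c$ for which $\dn t\setminus I$ is a chain. If there is no such element, it fixes $I$. Moves have three properties.
\begin{enumerate}
\item[(M1)] If $I\subseteq J$, then $M_c(I)\subseteq M_c(J)$, because subsets of chains are chains.
\item[(M2)] The index $c$ is blocked in $M_c(I)$. Otherwise $\nx_c(M_c(I))$ would be a higher choice of $t$.
\item[(M3)] If $I\subseteq J$ are ideals and $J\setminus I$ is a chain, then $J\subseteq M_c(I)$ for some $c$. For $J\ne I$, take the $C_c$ containing the top of this chain.
\end{enumerate}

Let $\mathcal R_s$ be the family of ideals obtained from $\emptyset$ by $s$ moves. Let $\mathcal M_s$ consist of its inclusion-maximal members. Properties (M1) and (M3) give the following.
\begin{enumerate}
\item[(M4)] If $Y^0\in\mathcal R_s$ and $Y^0\subseteq\dots\subseteq Y^m$ are ideals whose successive differences are chains, then $Y^m$ is contained in a member of $\mathcal R_{s+m}$.
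\end{enumerate}
By Lemma~\ref{convex}, the instance $(G,K)$ is therefore positive if and only if $V\in\mathcal M_K$.

A \emph{trace} is a sequence $I^0=\emptyset,I^1,\dots$, together with indices $c_1,c_2,\dots$, such that $I^s=M_{c_s}(I^{s-1})\in\mathcal M_s$. By (M1), every member of $\mathcal M_s$ ends a trace. By (M4), a trace grows strictly until it reaches $V$.

\subsection{The number of maximal ideals}

In a tight ideal, two coordinates are monotone functions of the others. This makes tight ideals easy to count.

\begin{lem}\label{tight}
Each $\mathcal M_s$ has $O(n^{w-3})$ tight members.
\end{lem}
\begin{proof}
Let $c\ne c'$ be blocked in $I$ by $j$ and $j'$, respectively. If $j=c'$ and $j'=c$, then $C_c\subseteq I$, since otherwise $\nx_c(I)>\nx_{c'}(I)>\nx_c(I)$. In that case any third index also blocks $c$. By symmetry we may therefore assume that $j\notin\{c,c'\}$.

Fix $c,c',j,j'$. The equations $I_c=\gamma_{cj}(I_j)$ and $I_{c'}=\gamma_{c'j'}(I_{j'})$ express $I$ as a nondecreasing function of its other $w-2$ coordinates. Different members of $\mathcal M_s$ are incomparable, so these coordinate vectors are incomparable too.
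\end{proof}

Between tight ideals, a trace has little freedom.

\begin{lem}\label{step}
Let $s\ge1$, and let $I^s,I^{s+1}$ be members of a trace that are not tight. Then $i=c_s$ is blocked in $I^s$ by exactly one index $j$. The chain $I^{s+1}\setminus I^s$ contains $\nx_j(I^s)$ and lies in $C_i\cup C_j$. In particular $c_{s+1}\in\{i,j\}$.
\end{lem}
\begin{proof}
By (M2), $i$ is the only blocked index in $I^s$. Let $j$ block it, and put $\Delta=I^{s+1}\setminus I^s\ne\emptyset$. If $\Delta$ meets $C_c$ with $c\ne i$, then it contains $\nx_c(I^s)$, which is minimal in $V\setminus I^s$. A chain contains at most one such minimal element. If $\Delta$ meets $C_i$, then it contains $\nx_i(I^s)$ and hence $\nx_j(I^s)$.

So either $\Delta$ is as claimed, or $\Delta\subseteq C_c$ for some $c\notin\{i,j\}$. In the latter case both $i$ and $c=c_{s+1}$ are blocked in $I^{s+1}$, which is excluded. Finally, $j$ is unique because $\Delta$ contains only one minimal element of $V\setminus I^s$.
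\end{proof}

In this situation write $j_s=j$ and $\Pi_s=\{c_s,j_s\}$. We call move $s+1$ a \emph{pass} if $c_{s+1}=j_s$, and a \emph{repeat} if $c_{s+1}=c_s$. The result of a pass is determined by $I^s$ alone.

Repeats are the remaining source of branching. The next lemma treats a repeat after which the pair $\Pi_s$ changes. Maximality then forces the ideal produced by the repeat to be determined by $w-2$ coordinates, although it is not tight.

\begin{lem}\label{repeat}
Fix $2\le r\le u$ and distinct indices $i,j,h$. Consider the traces in which
\begin{enumerate}
\item none of $I^{r-1},\dots,I^u$ is tight, and $I^u\setminus I^{r-1}\subseteq C_i\cup C_j$;
\item $c_{r-1}=i$, and $i$ is blocked by $j$ in $I^{r-1}$;
\item $c_r,\dots,c_u$ is the alternating sequence $i,j,i,\dots$;
\item $c_u$ is blocked by $h$ in $I^u$.
\end{enumerate}
Over these traces, $I^r$ takes at most $(n+1)^{w-3}$ values.
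\end{lem}
\begin{proof}
Put $Q=C_i\cup C_j$, $\bar I=I\cap Q$ and $e=c_u$. Define moves $\bar M_i,\bar M_j$ in the order induced on $Q$. Let $F$ apply $\bar M_{c_{r+1}},\dots,\bar M_{c_u}$ in turn, so that $F$ is the identity if $u=r$. Write $F_e(Y)=|F(Y)\cap C_e|$. The map $F_e$ is nondecreasing and is the same for all traces under consideration.

\emph{Step 1.} We show that each such trace satisfies
\begin{equation}\label{threshold}
F_e(\bar I^{r-1})<\gamma_{eh}(I^r_h)\le F_e(\bar I^r).
\end{equation}
Denote the middle term by $\theta$. Conditions (1) and (4) give $I^u_e=\theta$. We have $\bar I^s\subseteq\bar M_{c_s}(\bar I^{s-1})$ for $r<s\le u$. Hence $\bar I^u\subseteq F(\bar I^r)$, which proves the second inequality.

For the first, let $Z$ be the union of all ideals that agree with $I^r$ outside $Q$. It is an ideal containing $I^u$, and $Z_e\le\theta$. It is tight, because otherwise it could be enlarged by an element of $C_i$ or $C_j$.

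Suppose that $F_e(\bar I^{r-1})\ge\theta$. Let $Y^0=\bar I^{r-1},\dots,Y^{u-r}=F(\bar I^{r-1})$ be the ideals of $Q$ produced by the successive moves of $F$. Put
\[
W^m=I^{r-1}\cup(Y^m\cap Z).
\]
Each $W^m$ is an ideal of $G$. Indeed, a predecessor of an element of $Y^m\cap Z$ lies in $Y^m\cap Z$ or in $Z\setminus Q\subseteq I^{r-1}$. The successive differences of the $W^m$ are chains. Also $W^{u-r}$ contains $Z\cap C_e$, so $Z\setminus W^{u-r}$ lies in the other chain of $Q$.

Thus $Z$ is reached from $I^{r-1}$ by adding $u-r+1$ chains. By (M4) it is contained in a member of $\mathcal R_u$. Since $I^u$ is maximal, $I^u=Z$. This contradicts (1) and proves \eqref{threshold}.

\emph{Step 2.} Let $(I^s)$ and $(J^s)$ be two such traces with $I^r\setminus Q\subseteq J^r\setminus Q$. We show that $I^r=J^r$. The lemma then follows from the bound on incomparable vectors.

Let $t,t'\in C_i$ be the tops of the chains added by move $r$ in the two traces. By Lemma~\ref{step} we have $t>\nx_j(I^{r-1})$. Hence $\dn t\supseteq\bar I^{r-1}$ and $\bar I^r=\dn t\cap Q$. Likewise $\bar J^r=\dn t'\cap Q$. If $t\le t'$, then $I^r\subseteq J^r$, and maximality gives equality. It remains to exclude $t'<t$.

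Assume $t'<t$. If $t'\in I^{r-1}$, then $\bar J^r\subseteq\bar I^{r-1}$. Applying \eqref{threshold} to both traces yields
\[
\gamma_{eh}(J^r_h)\le F_e(\bar J^r)\le F_e(\bar I^{r-1})<\gamma_{eh}(I^r_h)\le\gamma_{eh}(J^r_h),
\]
which is impossible. So $t'$ belongs to the chain $\Delta=\dn t\setminus I^{r-1}$. By (2) we have $t'\ge\nx_i(I^{r-1})>\nx_j(I^{r-1})$, and hence $\dn t'\supseteq\bar I^{r-1}$.

Take any $v\in\dn t\setminus J^{r-1}$. It lies in $Q$, because $\dn t\setminus Q\subseteq J^r\setminus Q\subseteq J^{r-1}$. If $v\le t'$, then $v$ belongs to the chain $\dn t'\setminus J^{r-1}$. Otherwise $v\notin\bar I^{r-1}$, so $v\in\Delta$ and $v>t'$. It follows that $\dn t\setminus J^{r-1}$ is a chain. This contradicts the choice of $t'$ as the highest element of $C_i$ with that property.
\end{proof}

\begin{lem}\label{count}
For every $m\ge1$ we have $|\mathcal M_m|=O(m^3n^{w-3})$.
\end{lem}
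\begin{proof}
By Lemma~\ref{tight}, it suffices to count the ends of traces $I^0,\dots,I^m$ in which $I^m$ is not tight. Let $p$ be the last index for which $I^p$ is tight, or $0$ if there is none. There are $O(mn^{w-3})$ possibilities for $I^p$, and hence for $I^{p+1}$. This settles the case $m=p+1$.

Let $m>p+1$. The pair $\Pi_s$ is defined for $p<s<m$. Let $q>p$ be the least index with $\Pi_q=\dots=\Pi_{m-1}$. We first count the possibilities for $I^q$.

If there is no repeat among the moves $p+2,\dots,q$, then $I^q$ is determined by $I^{p+1}$ and $q-p$. This gives $O(m^2n^{w-3})$ possibilities.

Otherwise let move $r$ be the last repeat among them. Then $q-1>p$, so $\Pi_{q-1}\ne\Pi_q$. Hence there is a least $u\ge r$ with $\Pi_u\ne\Pi_{r-1}$, and $u\le q$. Put $i=c_{r-1}$, $j=j_{r-1}$ and $h=j_u$. By Lemma~\ref{step}, the moves $r,\dots,u$ add only elements of $C_i\cup C_j$. The first is a repeat and the others are passes, so their indices alternate starting with $i$. Since $c_u\in\{i,j\}$ and $\Pi_u\ne\{i,j\}$, we have $h\notin\{i,j\}$.

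Lemma~\ref{repeat} now applies. Summing over $r,u,i,j,h$ gives $O(m^2n^{w-3})$ possibilities for $I^r$. The ideal $I^q$ arises from $I^r$ by $q-r$ passes, so it has $O(m^3n^{w-3})$ possibilities.

Finally, fix $I^q$ and the indices $c=c_{m-1}$ and $j'=j_{m-1}$. The ideal $I^{m-1}$ agrees with $I^q$ outside $C_c\cup C_{j'}$ and satisfies $I^{m-1}_c=\gamma_{cj'}(I^{m-1}_{j'})$. The ideals with these two properties are linearly ordered by inclusion, so at most one lies in $\mathcal M_{m-1}$. Thus $I^q$ and the three indices $c,j',c_m$ determine $I^m$.
\end{proof}

\begin{thm}\label{algorithm}
For every fixed $w\ge4$, AHP on DAGs of width at most $w$ can be solved in time
\[
O\bigl(|E|+\min\{K^4n^{w-3},\,n^{w-1}\}\log^{w-2}n\bigr).
\]
\end{thm}
\begin{proof}
A cover by at most $w$ possibly overlapping paths can be computed in time $O(w^3n+|E|)$ \cite{Cac}. It gives the chains $C_1,\dots,C_w$. For each vertex $v$ and index $j$, let $\alpha_j(v)=|\dn v\cap C_j|$, and let $\beta_j(v)$ be the number of elements of $C_j$ that are not reachable from $v$. Two sweeps of a topological sorting compute these numbers in time $O(n+|E|)$.

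We first explain how to make a move. The set $\dn t\setminus I$ meets each $C_j$ in the interval of positions $(I_j,\alpha_j(t)]$. A vertex $v\notin C_j$ is incomparable with some element of a nonempty interval $(a,b]$ of $C_j$ exactly when
\[
\alpha_j(v)<b,\qquad\beta_j(v)>a,\qquad\alpha_j(v)<\beta_j(v).
\]
Along a chain $C_c$, the first two conditions define an interval, which binary search finds. Precomputed prefix sums count the vertices of an interval that satisfy the third. So we can test in time $O(\log n)$ whether $\dn t\setminus I$ is a chain. This property passes to lower $t$, so another binary search computes $M_c(I)$ in time $O(\log^2n)$.

To obtain $\mathcal M_{s+1}$, apply all $w$ moves to all members of $\mathcal M_s$, remove duplicates and keep the maximal results. The maxima of $T$ vectors in dimension $w\ge4$ can be found in time $O(T\log^{w-2}T)$ \cite{KLP}. Stop when $V$ appears or after $K$ iterations.

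By Lemma~\ref{count}, the families processed have total size $O(K^4n^{w-3})$. Their total size is also $O(n^{w-1})$. Indeed, by (M4) an ideal other than $V$ belongs to at most one $\mathcal M_s$. For $s\ge1$, by (M2), one of its coordinates is determined by another.
\end{proof}

For $w\ge5$ the term $|E|\le n^2$ is absorbed. In the range $K=n^{o(1)}$ the running time is then $n^{w-3+o(1)}$, which matches Theorem~\ref{seth}.

\section{Other methods of improving legibility}\label{other}

Two further criteria of \cite{Pak} also depend on which premises directly precede their uses.

\problem{2nd MIL}{A DAG $G=\langle V,E\rangle$, a set $E_1\subseteq E$ and an integer $L$.}{Is there a topological sorting in which at most $L$ reference arcs join different runs?}

\problem{5th MIL}{A DAG $G=\langle V,E\rangle$, a set $E_1\subseteq E$ and an integer $L$.}{Is there a topological sorting in which at most $L$ steps need a label, that is, have a reference arc to a step other than the next one?}

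\begin{thm}
The following hold for both 2nd MIL and 5th MIL, even on DAGs with in-degree and out-degree at most two.
\begin{enumerate}
\item Assume SETH, and fix $w\ge5$ and $\varepsilon>0$. There is no algorithm with running time $O(n^{w-3-\varepsilon})$, even if $L\le\log^2n$ and the reference arcs form $w$ disjoint paths covering $V$.
\item There is no polynomial compression in $L$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{enumerate}
\end{thm}
\begin{proof}
In $G(P)$ let $E_1$ consist of the arcs of the $w=R+2$ threads, and put $L=K-w$. For a topological sorting, let $x$ be the number of reference arcs whose ends are not consecutive. The sorting has exactly $w+x$ runs, $x$ references between different runs, and $x$ steps that need a label.

If $P$ has an accepting execution, Lemma~\ref{complete} gives a sorting with $x\le L$. Conversely, the runs of a sorting with $x\le L$ form an ordered partition with at most $K$ parts, and Lemma~\ref{sound} applies. The proofs of Theorems~\ref{seth} and~\ref{kernel} now go through unchanged.
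\end{proof}

This theorem concerns the unrestricted 5th MIL. It does not cover the variant with Mizar's additional labelling rule, which is solvable in polynomial time \cite[Section~7]{Pak}.

\section{Conclusion}\label{end}

A minimum cover of a DAG of fixed width by paths can be found in linear time. Requiring that the paths can be written consecutively raises the cost to $n^{w-3\pm o(1)}$, for fixed $w\ge5$, for $K=n^{o(1)}$ and under SETH. Our reduction spends two threads on making choices and one on detecting losses. Theorem~\ref{algorithm} shows that, under SETH, no reduction with so few parts can use fewer threads. A small number of runs also does not allow compression to size polynomial in $K$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

Two questions remain open. The first is whether the factor $K^4$ can be removed from Theorem~\ref{algorithm}, which would determine the exponent for all $K$. The second is whether the exponent $w-3$ can be attained when $E_1\ne E$. Our lower bounds apply there, but the algorithm uses (M2), which fails when a run cannot continue along a non-reference arc.

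\end{document}
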